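\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\m}{\mathbb{M}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{On the almost everywhere convergence of the undamped Newton method for eigenvectors of diagonalizable complex matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Newton's method for a vector field on a manifold is usually globalized by a line search on a merit function. We show that, for the eigenvector problem, a suitable connection and retraction make this unnecessary. Let $A$ be a nonscalar diagonalizable complex $n\times n$ matrix, normal or not. On any normalizing hyperplane that meets every eigenspace, the undamped Newton method converges quadratically to an eigenvector from almost every complex initial point. The two-sided Rayleigh quotient iteration does so cubically. In exact arithmetic and from a Gaussian start, both methods reach a relative residual $\varepsilon$, with probability at least $1-\delta$, within $O(n\log(n\kappa\log(9/\varepsilon))+\log(1/\delta))$ iterations. Here $\kappa$ is the eigenvector condition number, and no eigenvalue gap appears. For defective matrices we prove less: with the same probability and a generic normalization, one of the first $O(n^2\log(n/\varepsilon)+\log(1/\delta))$ eigenvalue estimates is within $\varepsilon\|A\|$ of the spectrum. As an application, Newton's method for splitting a linear factor off a complex polynomial is generally convergent in every degree. The proofs rest on the expansion of a Haar measure by the Newton map.
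\end{abstract}

\noindent{\bf Keywords:} Global Convergence $\cdot$ Riemannian Newton Method $\cdot$ Retraction $\cdot$ Rayleigh Quotient Iteration $\cdot$ Generally Convergent Algorithm.

\medskip
\noindent{\bf AMS Subject Classification:} 65F15, 65H04, 49M15, 37F80.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%
The eigenvalue problem has been a model problem for iterative methods on manifolds since the early days of the subject. The eigenvectors of a matrix are the singularities of a vector field, and inverse iteration with a variable shift is Newton's method for that field \cite{PW,Smith,AMS}. Different connections and retractions give different shifts. The local behavior of the resulting iterations is well understood, also for invariant subspaces \cite{HHT,AVD}.

Far from a singularity, Newton's method can cycle or wander, and the usual remedy is to damp it. Bortoloti, Fernandes and Ferreira \cite{BFF}, continuing \cite{BFFY}, globalize the method for a vector field $X$ and a general retraction. They use an angle test, a steepest descent safeguard and an Armijo search on the merit function $\|X\|^2/2$. Their analysis gives accumulation at critical points of the merit function, and these are known to be singularities when $\nabla X$ is invertible there. They also report that robustness depends strongly on the retraction. This suggests asking whether the geometry alone can globalize the method, so that a singularity is reached with no merit function at all.

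One of the test problems of \cite{BFF} is a classical case where it can. For the Rayleigh quotient of a real symmetric matrix on the sphere, the undamped method with the retraction $(p+v)/\|p+v\|$ is the Rayleigh quotient iteration. It converges from almost every point \cite{PK,BS1}. The global theory rests on the monotonicity of the residuals, which Parlett \cite{Parlett} extended to normal matrices. For nonnormal matrices the picture is different. Batterson and Smillie \cite{BS2} found an open set of real matrices for which the iteration fails on an open set of real initial vectors. Newton's method with a fixed linear normalization \cite{PW} and Ostrowski's two-sided iteration \cite{Ostrowski} converge quadratically and cubically near a simple eigenvalue, but their residuals are not monotone. To our knowledge, neither was known to converge globally. Global guarantees have been obtained by changing the algorithm, for instance with a preliminary stage of fixed shifts \cite{JT}, a homotopy \cite{ABBCS}, or specially designed shifts \cite{BGS}.

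There is also a reason to expect failure. Smale \cite{Smale} asked for a root-finding iteration, rational in the iterate and in the coefficients, that converges for an open dense set of polynomials and initial points. Such an iteration is called \emph{generally convergent}. McMullen \cite{McMullen} proved that there is none in one complex variable for degree at least four, although there is one if complex conjugation is allowed \cite{SS}. In several variables, Crass and Ueno \cite{Crass,Ueno} studied specially constructed symmetric maps with dense attracting basins. On the other hand, Reinke, Schleicher and Stoll \cite{RSS} showed that the Weierstrass method, which is Newton's method for the complete factorization, is not generally convergent. They raise the question of an analogue of McMullen's theorem in several variables. Even for two quadratic equations the Newton dynamics is intricate \cite{HP}.

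Our main result, Theorem~\ref{th:main}, says that the two classical methods need no modification. For every nonscalar diagonalizable complex matrix, they converge to an eigenvector from almost every complex initial point, with orders two and three. For the first method we assume that the normalizing hyperplane meets every eigenspace. Multiple eigenvalues are allowed, so $\nabla X$ may be singular at the limit. Theorem~\ref{th:bound} bounds the number of iterations from a random start, independently of the eigenvalue gaps. We know of no earlier bound of this kind even for the real symmetric Rayleigh quotient iteration. Theorem~\ref{th:all} covers defective matrices with a weaker conclusion. Corollary~\ref{co:poly} shows that Newton's method for the factorization $P(t)=(t-\rho)H(t)$ is generally convergent in every degree.

The proof uses the abelian group of invertible polynomials in the matrix, taken modulo scalars. On each orbit of this group, a method of order $s+1$ has constant complex Jacobian $s+1$ and is at most $(s+1)$-to-one. Hence it expands the Haar measure exponentially. The points that can be reached in $k$ steps without approaching a solution occupy a volume that is only polynomial in $k$. Volume expansion as a substitute for a Lyapunov function appears in \cite{Rantzer}, and rational maps that multiply a logarithmic volume form by a constant are studied in \cite{DL}. The averaging in Lemma~\ref{le:transfer} is in the spirit of Calder\'on's transference principle \cite{Calderon}.

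Section~\ref{sec:prelim} describes the vector fields and retractions. Section~\ref{sec:local} states the method and proves its local convergence. The global results are in Section~\ref{sec:global}, applications and examples are in Section~\ref{sec:appl}, and Section~\ref{sec:concl} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%
Throughout, $A$ is an $n\times n$ matrix that is not a multiple of the identity $I$, so $n\geq2$. We write $A-t$ for $A-tI$. The symbol $T$ denotes transposition \emph{without} conjugation, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm, and $\log$ is the natural logarithm. All computations are exact. Let $r\le n$ be the degree of the minimal polynomial of $A$. If $A$ is diagonalizable, we denote its distinct eigenvalues by $\lambda_1,\dots,\lambda_r$ and its spectral projectors by $P_1,\dots,P_r$. In that case $\kappa$ is the infimum of $\|V\|\|V^{-1}\|$ over the matrices $V$ that diagonalize $A$, and therefore
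\begin{equation}\label{eq:kappa}
\Big\|\sum_i t_iP_i\Big\|\leq\kappa\max_i|t_i|.
\end{equation}

We consider four settings. Each consists of a submanifold $\m$ of a vector space over a field $\K$, a vector field $X$, a retraction $R$ and an integer $s$. The covariant derivative $\nabla$ is the ambient derivative followed by the projection onto the tangent space. In (a)--(c) the field is $\K=\C$.
\begin{itemize}
\item[(a)] \emph{The hyperplane} ($s=1$). Let $c\in\C^n\setminus\{0\}$ not be an eigenvector of $A^T$. On the flat manifold $\m=\{x:c^Tx=1\}$, put
$$
\rho=c^TAx,\qquad X(x)=(A-\rho)x,\qquad R_xu=x+u.
$$
If $c$ were an eigenvector of $A^T$, the field would be affine.
\item[(b)] \emph{The rank-one projectors} ($s=2$). Let $\m=\{xy^T:y^Tx=1\}$, with the complex bilinear metric $\tr(\xi\eta)$. The tangent vectors at $p=xy^T$ are $uy^T+xv^T$ with $y^Tu=v^Tx=0$, and the tangent projection is $B\mapsto(I-p)Bp+pB(I-p)$. Put $\rho=y^TAx$ and
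$$
X(p)=(A-\rho)p+p(A-\rho),\qquad R_p(uy^T+xv^T)=\frac{(x+u)(y+v)^T}{(y+v)^T(x+u)}.
$$
This field is the gradient of $\rho$.
\item[(c)] \emph{The complex sphere} ($s=2$). Let $A=A^T$ and $\m=\{x\in\C^n:x^Tx=1\}$, with the bilinear metric $u^Tv$. Put
$$
\rho=x^TAx,\qquad X(x)=(A-\rho)x,\qquad R_xu=\frac{x+u}{\sqrt{(x+u)^T(x+u)}}.
$$
We identify $x$ and $-x$ with the matrix $p=xx^T$.
\item[(d)] \emph{The real sphere} ($s=2$). This is (c) with $\K=\R$ and $A$ real symmetric. It is the Rayleigh quotient problem of \cite{BFF}.
\end{itemize}
In (b) and (c) the metric is holomorphic rather than positive definite, $\nabla$ is its Levi-Civita connection, and $R$ is defined where its denominator is nonzero.

Homogeneous coordinates let us treat the settings together. In (b), let $z=(x,y)\in\K^N$ with $N=2n$. In the other cases, let $z=x\in\K^N$ with $N=n$. The commutative algebra $\cA=\K[A]$ has dimension $r$ and contains the inverses of its invertible elements. It acts linearly on $\K^N$, by $f\cdot(x,y)=(fx,f^Ty)$ in (b) and by $f\cdot x=fx$ otherwise. Define a linear functional on $\cA$ by
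$$
m_z(f)=c^Tfx\ \text{ in (a)},\qquad m_z(f)=y^Tfx\ \text{ in (b)},\qquad m_z(f)=x^Tfx\ \text{ in (c), (d)}.
$$
If $m_z(I)\neq0$, let $[z]\in\m$ be $x/m_z(I)$, $xy^T/m_z(I)$ or $xx^T/m_z(I)$, respectively. The map $z\mapsto[z]$ is a surjective submersion, so null subsets of $\m$ correspond to null cones in $\K^N$. A \emph{cone} here is a set invariant under nonzero scalars. In every setting,
\begin{equation}\label{eq:cov}
\rho(z)=\frac{m_z(A)}{m_z(I)},\qquad m_{g\cdot z}(f)=m_z(g^sf),\qquad f,g\in\cA.
\end{equation}
Differentiating $\rho(e^{\tau f}\cdot z)$ at $\tau=0$ gives $d\rho_z(f\cdot z)=s\,m_z((A-\rho(z))f)/m_z(I)$. In particular, if $\rho(z)\notin\spec A$, then
\begin{equation}\label{eq:key}
d\rho_z\big((A-\rho(z))^{-1}\cdot z\big)=s.
\end{equation}

The Newton step will be well defined on the open cone
$$
\Omega=\big\{z:\ m_z(I)\neq0,\ \ \rho(z)\notin\spec A,\ \ m_z\big((A-\rho(z))^{-j}\big)\neq0\text{ for }1\leq j\leq s\big\}.
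$$

\begin{lemma}\label{le:omega}
The complement of $\Omega$ in $\K^N$ has measure zero.
\end{lemma}
\begin{proof}
After clearing denominators, $\Omega$ is the set where a certain polynomial does not vanish. The polynomial is the same in (c) and (d), so it suffices to show that $\Omega\neq\emptyset$ when $\K=\C$.

There is a point $\hat z$ with $m_{\hat z}(I)=0$ and $m_{\hat z}(A)\neq0$. In (a) this holds because $c$ and $A^Tc$ are linearly independent. In (b) it holds because some $x\neq0$ is not an eigenvector of $A$. In (c), if there were no such point, the squarefree polynomial $x^Tx$ would divide $x^TAx$, and $A$ would be scalar. Let $z\to\hat z$ with $m_z(I)\neq0$. Then $\rho=\rho(z)\to\infty$. Using $m_z(I)=m_z(A)/\rho$, we get
$$
m_z\big((A-\rho)^{-j}\big)=(-\rho)^{-j}\Big(m_z(I)+\frac{j\,m_z(A)}{\rho}+O(\rho^{-2})\Big)=\frac{(j+1)m_z(A)+O(\rho^{-1})}{(-\rho)^j\rho}.
$$
Hence $z\in\Omega$ when such a $z$ is close enough to $\hat z$.
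\end{proof}

Our problem is to find $p\in\m$ such that
\begin{equation}\label{eq:problem}
X(p)=0.
\end{equation}
The solutions are the normalized eigenvectors of $A$. In (b), they are the normalized products of a right and a left eigenvector for the same eigenvalue.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local convergence of Newton's method}\label{sec:local}
%%%%%%%%%%%%%%%%%%%%%%%%%%
The only algorithm in this paper is the undamped one, \cite[Algorithm 1]{BFF}.

\medskip\hrule
\begin{algorithm}\label{al:newton}
{\bf Undamped Newton method}
\begin{description}
\item[Step 0.] Choose $p_0\in\m$ and let $k=0$.
\item[Step 1.] Solve $\nabla X(p_k)\xi_k=-X(p_k)$ for $\xi_k\in T_{p_k}\m$.
\item[Step 2.] Let $p_{k+1}=R_{p_k}\xi_k$.
\item[Step 3.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}
\hrule\medskip

For $z\in\Omega$ put $\Phi(z)=(A-\rho(z))^{-1}\cdot z$. Let $\Omega_\infty$ be the cone of points whose whole forward orbit under $\Phi$ lies in $\Omega$. The link with inverse iteration in the next lemma is classical \cite{PW,AMS}.

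\begin{lemma}\label{le:newton}
If $z\in\Omega$, then one step of Algorithm~\ref{al:newton} is uniquely defined at $[z]$ and leads to $[\Phi(z)]$. Moreover, the complement of $\Omega_\infty$ has measure zero.
\end{lemma}
\begin{proof}
Normalize $z$ so that $m_z(I)=1$, and put $y=c$ in (a) and $y=x$ in (c), (d). In these three settings, $\nabla X(x)u=(I-xy^T)(A-\rho)u$. In (b),
$$
\nabla X(p)(uy^T+xv^T)=(I-p)(A-\rho)uy^T+xv^T(A-\rho)(I-p).
$$
In all cases the Newton equation for $u$ therefore reads $(I-xy^T)(A-\rho)(x+u)=0$, with $y^Tu=0$. Its unique solution is given by
$$
x+u=\frac{(A-\rho)^{-1}x}{m_z((A-\rho)^{-1})}.
$$
In (b), the transposed formula gives $y+v$. Since $m_{\Phi(z)}(I)=m_z((A-\rho)^{-s})\neq0$, the retraction is defined and returns $[\Phi(z)]$.

With $b=(A-\rho(z))^{-1}$, we have $D\Phi(z)\zeta=b\cdot(\zeta+d\rho_z(\zeta)\,b\cdot z)$. By \eqref{eq:key}, the map in parentheses has determinant $1+s$. So $\Phi$ is a local diffeomorphism, and preimages of null sets are null. The last claim now follows from Lemma~\ref{le:omega}.
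\end{proof}

For $z_0\in\Omega_\infty$ write $z_k=\Phi^k(z_0)$, $p_k=[z_k]$ and $\rho_k=\rho(z_k)$. Then
\begin{equation}\label{eq:hk}
z_k=h_k(A)\cdot z_0,\qquad h_k(t)=\prod_{j=0}^{k-1}(t-\rho_j)^{-1}.
\end{equation}
Let $x_k$ be the $x$-component of $z_k$. We measure progress by the \emph{relative residual}
$$
e_k=\frac{\|(A-\rho_{k-1})x_k\|}{\|A\|\,\|x_k\|},\qquad k\geq1.
$$
Thus $(\rho_{k-1},x_k)$ is an exact eigenpair of a matrix at distance $e_k\|A\|$ from $A$. The local orders are known for simple eigenvalues \cite{PW,Ostrowski,Parlett}. We need a version that allows multiple eigenvalues and has a threshold independent of $k$.

\begin{theorem}\label{th:local}
Let $A$ be diagonalizable, and let $z_0\in\Omega_\infty$ satisfy $m_{z_0}(P_j)\neq0$ for $j=1,\dots,r$. There is $\varepsilon_0>0$ with the following property. If $e_k\leq\varepsilon_0$ for some $k$, then for some $i$ the sequence $\{\rho_k\}$ converges to $\lambda_i$, and $\{p_k\}$ converges to the singularity $\bar p=[P_i\cdot z_0]$ with
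$$
\|p_{k+1}-\bar p\|=O\big(\|p_k-\bar p\|^{s+1}\big).
$$
\end{theorem}
\begin{proof}
The constants below depend on $A$, $c$ and $z_0$, but not on $k$. Put $w_j=m_{z_0}(P_j)$. The hypothesis implies that $P_jx_0\neq0$, and in (b) also that $P_j^Ty_0\neq0$. For an index $i$, let
$$
u_k=\max_{j\neq i}\left|\frac{h_k(\lambda_j)}{h_k(\lambda_i)}\right|.
$$
By \eqref{eq:cov} and \eqref{eq:hk},
$$
\rho_k-\lambda_i=\frac{\sum_j w_jh_k(\lambda_j)^s(\lambda_j-\lambda_i)}{\sum_j w_jh_k(\lambda_j)^s}.
$$
Hence, if $u_k$ is small enough, then $|\rho_k-\lambda_i|\leq Cu_k^s$ and
$$
u_{k+1}\leq u_k\max_{j\neq i}\frac{|\lambda_i-\rho_k|}{|\lambda_j-\rho_k|}\leq C'u_k^{s+1}\leq\frac{u_k}{2}.
$$
From then on, $u_k\to0$ with order $s+1$, and $\rho_k\to\lambda_i$.

Since $z_k/h_k(\lambda_i)=P_i\cdot z_0+O(u_k)$ and $w_i\neq0$, we have $\|p_k-\bar p\|\leq Cu_k$. Conversely, let $j\neq i$. The vector $P_j(p_k-\bar p)$ in (a), and the matrix $P_j(p_k-\bar p)P_i$ in the other settings, has norm at least $C^{-1}|h_k(\lambda_j)/h_k(\lambda_i)|$. So $\|p_k-\bar p\|$ is comparable to $u_k$, which gives the stated order.

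It remains to show that a small residual makes $u_k$ small for some $i$. Let $\lambda_i$ be an eigenvalue closest to $\rho_{k-1}$. For $j\neq i$ we have $|\lambda_j-\rho_{k-1}|\geq|\lambda_j-\lambda_i|/2$. Applying $P_j$ to the residual gives $\|P_jx_k\|\leq Ce_k\|x_k\|$. If $e_k$ is small, it follows that $\|P_ix_k\|\geq\|x_k\|/2$. As $P_jx_k=h_k(\lambda_j)P_jx_0$, we obtain $u_k\leq Ce_k$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Globalization without damping}\label{sec:global}
%%%%%%%%%%%%%%%%%%%%%%%%%%
We now show that almost every sequence meets the threshold of Theorem~\ref{th:local}. A measure takes the place of the merit function. Let $G=\cA^\times/\K^\times$ be the group of invertible elements of $\cA$ modulo scalars. It is an abelian Lie group, and its Lie algebra $\mathfrak g=\cA/\K I$ has dimension $r-1$ over $\K$. Let $\mu$ be a Haar measure on $G$. We use the same letter for an element of $\cA^\times$ and for its class in $G$. The symbol $\Prob$ refers to a standard Gaussian vector $z_0\in\K^N$.

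\subsection{Expansion of the Haar measure}
Fix $z\in\K^N$. On the open set $\{g\in G:g\cdot z\in\Omega\}$, Newton's method induces the map
$$
T_z(g)=g\,\big(A-\rho(g\cdot z)\big)^{-1}.
$$

\begin{lemma}\label{le:haar}
For every Borel set $E\subset G$,
$$
\mu\big(T_z^{-1}(E)\big)\leq\frac{\mu(E)}{s+1}.
$$
\end{lemma}
\begin{proof}
We first compute the Jacobian. Identify all tangent spaces of $G$ with $\mathfrak g$ by translation. Put $\rho=\rho(g\cdot z)$ and $b=(A-\rho)^{-1}$. Differentiating $T_z(g)^{-1}T_z(ge^{\tau f})$ at $\tau=0$ gives
$$
DT_z(g)f=f+\ell(f)\,b,\qquad \ell(f)=d\rho_{g\cdot z}\big(f\cdot(g\cdot z)\big).
$$
The functional $\ell$ is well defined on $\mathfrak g$ because $\ell(I)=0$. By \eqref{eq:key}, $\ell(b)=s$. Hence $DT_z(g)$ has determinant $s+1$ over $\K$. The Jacobian of $T_z$ with respect to $\mu$ is therefore $(s+1)^2$ if $\K=\C$, and $s+1$ if $\K=\R$.

Next we count preimages. Given $g'\in G$, consider the polynomial
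$$
q(t)=m_{g'\cdot z}\big((A-t)^{s+1}\big),
$$
of degree at most $s+1$. If $T_z(g)=g'$, we can represent $g$ by $g'(A-t)$ with $t=\rho(g\cdot z)$. By \eqref{eq:cov},
$$
q(t)=m_{g\cdot z}(A-t)=0,\qquad q'(t)=-(s+1)\,m_{g\cdot z}(I)\neq0.
$$
So $g$ is determined by a simple root of $q$, and $g'$ has at most $s+1$ preimages. In (d), we have $q'(t)=-3\|(A-t)g'x\|^2\leq0$ for all real $t$, so there is at most one preimage.

The area formula now gives $(s+1)^2\mu(T_z^{-1}(E))\leq(s+1)\mu(E)$ when $\K=\C$. It gives $(s+1)\mu(T_z^{-1}(E))\leq\mu(E)$ in (d).
\end{proof}

To pass from $\mu$ to $\Prob$, we average over the compact neighborhood of the identity
$$
U=\{e^f:\ f\in\cA,\ \|f\|\leq1/(8n)\}\subset G.
$$

\begin{lemma}\label{le:transfer}
Let $\cB\subset\Omega_\infty$ be a Borel cone, let $k\geq1$, and let $S\subset G$ be compact. Suppose that, for each $z_0\in\cB$, the class of the matrix $h_k(A)$ in \eqref{eq:hk} belongs to $S$. Then
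$$
\Prob(\cB)\leq\frac{3}{(s+1)^k}\,\frac{\mu(US)}{\mu(U)}.
$$
\end{lemma}
\begin{proof}
On cones, $\Prob$ is the uniform probability on the projective space of $\K^N$. Let $\beta=\dim_\R\K$. An invertible linear map $L$ of $\K^N$ acts on that space with Jacobian
$$
|\det L|^\beta\left(\frac{\|z\|}{\|Lz\|}\right)^{\beta N}\leq\big(\|L\|\|L^{-1}\|\big)^{\beta N}.
$$
For the action of $g\in U$ we have $\|L\|\|L^{-1}\|\leq e^{1/(4n)}$. Since $\beta N\leq4n$, the Jacobian is less than $3$. Hence $\Prob(\cB)\leq3\,\Prob\{z:g\cdot z\in\cB\}$. Integrating over $g\in U$ and using Fubini's theorem, we get
$$
\mu(U)\,\Prob(\cB)\leq3\int\mu\{g\in U:g\cdot z\in\cB\}\,d\Prob(z).
$$
If $g\in U$ and $g\cdot z\in\cB$, then $T_z^k(g)=g\,h_k(A)\in US$, where $h_k$ belongs to the initial point $g\cdot z$. Applying Lemma~\ref{le:haar} $k$ times, we see that the integrand is at most $(s+1)^{-k}\mu(US)$.
\end{proof}

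\subsection{Iteration bounds}
It remains to find, for the sequences that have not yet succeeded at step $k$, a set $S$ whose measure grows polynomially in $k$.

\begin{theorem}\label{th:bound}
In any of the settings \textup{(a)--(d)}, let $A$ be diagonalizable. For $0<\varepsilon\leq1$ and $k\geq1$,
\begin{equation}\label{eq:bound}
\Prob\Big\{\min_{1\leq j\leq k}e_j>\varepsilon\Big\}\leq\frac{4}{(s+1)^k}\Big(512\,n^3\kappa^2\,k\log\frac9\varepsilon\Big)^{r-1}.
\end{equation}
In particular, for $0<\delta<1$, a relative residual at most $\varepsilon$ is reached with probability at least $1-\delta$ within $O\big(n\log(n\kappa\log(9/\varepsilon))+\log(1/\delta)\big)$ iterations. The implied constant is absolute.
\end{theorem}
\begin{proof}
Scaling $A$ changes neither $p_j$ nor $e_j$, so assume $\|A\|=1$. Put $M=n^2(s+1)^k$. Let $\cB$ be the cone of all $z_0\in\Omega_\infty$ such that $e_1,\dots,e_k>\varepsilon$ and
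\begin{equation}\label{eq:comp}
\|P_ix_0\|\geq\|P_i\|\|x_0\|/M,\qquad i=1,\dots,r.
\end{equation}
If $v_i$ is a unit right singular vector of $P_i$ for its largest singular value, then $\|P_ix_0\|\geq\|P_i\||v_i^*x_0|$. A coordinate of a uniform unit vector in $\K^n$ has modulus less than $1/M$ with probability at most $n/M$. So \eqref{eq:comp} fails with probability at most $n^2/M=(s+1)^{-k}$.

Let $z_0\in\cB$, and put $a_j=(A-\rho_{j-1})/(1+|\rho_{j-1}|)$ for $1\leq j\leq k$. Then $\|a_j\|\leq1$. Moreover,
$$
\|a_jx_j\|\geq\frac{\varepsilon}{3}\|x_j\|.
$$
If $|\rho_{j-1}|\leq2$, this follows from $e_j>\varepsilon$. Otherwise it follows from $(|\rho_{j-1}|-1)/(|\rho_{j-1}|+1)\geq1/3$.

Let $h$ be the positive multiple of $h_k$ for which $h(A)=(a_1\cdots a_k)^{-1}$. The two estimates on $a_j$ give $|h(\lambda_i)|\geq1$ and $\|h(A)x_0\|\leq(3/\varepsilon)^k\|x_0\|$. Since $h(\lambda_i)P_ix_0=P_ih(A)x_0$, condition \eqref{eq:comp} yields
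\begin{equation}\label{eq:spread}
0\leq\log|h(\lambda_i)|\leq D:=\log M+k\log(3/\varepsilon),\qquad i=1,\dots,r.
\end{equation}

The coordinates $t_i=g(\lambda_i)/g(\lambda_1)$, $2\leq i\leq r$, identify $G$ with $(\K^\times)^{r-1}$. Here $g(\lambda_i)$ is the eigenvalue of $g$ on the range of $P_i$. We take $\mu$ to be the product of the measures $d\log|t_i|\,d\arg t_i$ if $\K=\C$, and of the measures $dt_i/|t_i|$ if $\K=\R$. By \eqref{eq:spread}, Lemma~\ref{le:transfer} applies with $S=\{|\log|t_i||\leq D\text{ for all }i\}$. On $US$ we have $|\log|t_i||\leq D+1$. By \eqref{eq:kappa}, $U$ contains all points with $t_i=e^{\tau_i}$, where $\tau_i\in\K$ and $|\tau_i|\leq\eta:=1/(8n\kappa)$. For $\K=\C$ this gives
$$
\frac{\mu(US)}{\mu(U)}\leq\left(\frac{4\pi(D+1)}{\pi\eta^2}\right)^{r-1}=\big(256\,n^2\kappa^2(D+1)\big)^{r-1}.
$$
For $\K=\R$ it gives the smaller bound $(2(D+1)/\eta)^{r-1}$. Finally,
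$$
D+1\leq1+2\log n+k\log(9/\varepsilon)\leq2nk\log(9/\varepsilon).
$$
Adding the probability that \eqref{eq:comp} fails proves \eqref{eq:bound}. The last assertion follows because $k^n\leq2^{k/2}$ once $k$ exceeds a large absolute multiple of $n\log n$.
\end{proof}

If $A$ is defective, $G$ is not a torus, and the eigenvalues of $h_k(A)$ do not control its position in $G$. We use matrix logarithms instead.

\begin{lemma}\label{le:log}
Let $\|A\|=1$ and $0<\varepsilon\leq1$, and let $t\in\C$ satisfy $\dist(t,\spec A)\geq\varepsilon$. Then $(A-t)/(1+|t|)=e^f$ for some $f\in\C[A]$ with $\|f\|\leq3(3n/\varepsilon)^n$.
\end{lemma}
\begin{proof}
Choose a ray from $t$ that makes an angle of at least $\pi/n$ with $\lambda-t$ for every $\lambda\in\spec A$. Its distance from the spectrum is at least $\varepsilon\sin(\pi/n)\geq2\varepsilon/n$. Off this ray, let $F(\zeta)$ be a branch of $\log((\zeta-t)/(1+|t|))$ with imaginary part in $[-2\pi,2\pi]$.

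Let $\Gamma$ be the boundary of the union of the discs of radius $\varepsilon/n$ about the eigenvalues. Its length is at most $2\pi\varepsilon$. On $\Gamma$ we have $|\zeta|\leq3/2$ and $|\zeta-t|\geq\varepsilon/2$. Treating the cases $|t|\leq2$ and $|t|>2$ separately, we find
$$
\frac\varepsilon6\leq\frac{|\zeta-t|}{1+|t|}\leq\frac32.
$$
So $|F(\zeta)|\leq2\pi+\log(6/\varepsilon)\leq9/\varepsilon$ on $\Gamma$. There we also have
$$
\|(\zeta-A)^{-1}\|\leq\frac{\|\zeta-A\|^{n-1}}{|\det(\zeta-A)|}\leq3^{n-1}\Big(\frac n\varepsilon\Big)^n.
$$
The matrix $f=F(A)=\frac1{2\pi i}\int_\Gamma F(\zeta)(\zeta-A)^{-1}d\zeta$ has the required properties.
\end{proof}

\begin{theorem}\label{th:all}
In any of the settings \textup{(a)--(c)}, let $A$ have an arbitrary Jordan structure. For $0<\varepsilon\leq1$ and $k\geq1$,
$$
\Prob\Big\{\min_{0\leq j<k}\dist(\rho_j,\spec A)>\varepsilon\|A\|\Big\}\leq\frac{3}{(s+1)^k}\,(25nk)^{2n}\Big(\frac{3n}{\varepsilon}\Big)^{2n^2}.
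$$
In particular, with probability at least $1-\delta$, one of the first $O(n^2\log(n/\varepsilon)+\log(1/\delta))$ numbers $\rho_j$ lies within $\varepsilon\|A\|$ of an eigenvalue of $A$. The implied constant is absolute.
\end{theorem}
\begin{proof}
Assume $\|A\|=1$, and let $\cB\subset\Omega_\infty$ be the event in question. For $a>0$, let $B_a\subset\mathfrak g$ be the image of the ball $\{f\in\cA:\|f\|\leq a\}$. Put $L=3(3n/\varepsilon)^n$. Since $\cA$ is commutative, Lemma~\ref{le:log} shows that $h_k(A)\in S:=\exp(B_{kL})$ on $\cB$. We also have $US=\exp(B_{kL+1/(8n)})$.

For a suitable Lebesgue measure on $\mathfrak g$, the map $\exp:\mathfrak g\to G$ locally preserves measure. It is injective on $B_{1/(8n)}$. Indeed, if $\|f\|\leq1/(4n)$ and $e^f$ is scalar, the power series of the logarithm shows that $f$ is scalar. As $\mathfrak g$ has real dimension $2(r-1)$,
$$
\frac{\mu(US)}{\mu(U)}\leq(8nkL+1)^{2(r-1)}\leq\big(25nk(3n/\varepsilon)^n\big)^{2n}.
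$$
Lemma~\ref{le:transfer} completes the proof.
\end{proof}

\subsection{Convergence analysis}
We can now prove the main result.

\begin{theorem}\label{th:main}
In any of the settings \textup{(a)--(d)}, let $A$ be diagonalizable. In \textup{(a)}, assume also that every eigenspace of $A$ meets the hyperplane $c^Tx=1$. Then, for almost every $p_0\in\m$, Algorithm~\ref{al:newton} is well defined, $\{p_k\}$ converges to a solution $\bar p$ of \eqref{eq:problem}, and $\{\rho_k\}$ converges to the corresponding eigenvalue. Moreover,
$$
\|p_{k+1}-\bar p\|=O\big(\|p_k-\bar p\|^{s+1}\big).
$$
Thus the convergence is quadratic in \textup{(a)} and cubic in \textup{(b)--(d)}.
\end{theorem}
\begin{proof}
None of the polynomials $z\mapsto m_z(P_j)$ vanishes identically. In (a) this is the assumption $c^TP_j\neq0$. In (b) it follows from $P_j\neq0$, and in (c), (d) from $P_j=P_j^T\neq0$. Together with Lemma~\ref{le:newton}, this shows that almost every $z_0$ satisfies the hypotheses of Theorem~\ref{th:local}.

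Let $k\to\infty$ in \eqref{eq:bound}, for $\varepsilon=1,\frac12,\frac13,\dots$ in turn. It follows that $\inf_ke_k=0$ for almost every $z_0$. Theorem~\ref{th:local} now gives all the assertions.
\end{proof}

\begin{remark}
For a given $A$, the assumption in (a) holds for almost every $c$. In setting (d), Theorem~\ref{th:main} is known \cite{PK,BS1}. That setting is included for the sake of Theorem~\ref{th:bound}, which holds there with $\kappa=1$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications and examples}\label{sec:appl}
%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Roots of polynomials}
Let $P(t)=t^n+\alpha t^{n-1}+\cdots$ and $H(t)=t^{n-1}+\gamma t^{n-2}+\cdots$ be monic complex polynomials, and put $\rho=\gamma-\alpha$. The identity $(t-\rho)H(t)=P(t)$ is a system of $n-1$ equations in the $n-1$ free coefficients of $H$. A Newton step produces the monic polynomial $H_+$ that satisfies $(t-\rho)H_+=P+(\rho_+-\rho)H$. This equation is uniquely solvable exactly when $H(\rho)\neq0$, and then
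\begin{equation}\label{eq:poly}
H_+(t)=\frac{H(\rho)P(t)-P(\rho)H(t)}{H(\rho)\,(t-\rho)},\qquad\rho_+=\rho-\frac{P(\rho)}{H(\rho)}.
\end{equation}
This map is rational in the coefficients of $P$ and $H$. It uses no conjugation and no branching, and it costs $O(n)$ operations.

\begin{corollary}\label{co:poly}
Let $n\geq2$. For every monic $P$ of degree $n$ with simple roots, and almost every monic $H$ of degree $n-1$, the iteration \eqref{eq:poly} converges quadratically to $P(t)/(t-\lambda)$ for some root $\lambda$, and $\rho_k\to\lambda$. The pairs $(P,H)$ for which the iteration converges contain an open set of full measure. In particular, \eqref{eq:poly} is generally convergent.
\end{corollary}
\begin{proof}
Let $A$ be multiplication by $t$ modulo $P$ on the polynomials of degree less than $n$. Let $c^T$ extract the coefficient of $t^{n-1}$. For monic $H$ we have $AH=tH-P$, so $c^TAH=\rho$ and $X(H)=(t-\rho)H-P$. Hence \eqref{eq:poly} is Algorithm~\ref{al:newton} in setting (a). The eigenvectors $P(t)/(t-\lambda_i)$ are monic, so Theorem~\ref{th:main} applies.

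At such an eigenvector, $H(\rho)=P'(\lambda_i)\neq0$, so this zero of $X$ is nondegenerate. It therefore attracts a neighborhood, locally uniformly in $P$. Consequently, the pairs $(P,H)$ for which $P$ has simple roots and the iteration converges to a zero of $X$ form an open set. This set has full measure by Fubini's theorem.
\end{proof}

So the impossibility theorem of \cite{McMullen} does not extend to iterations in several variables that compute one root, and Newton's method itself is a counterexample.

\subsection{Eigenpairs and the shifted LR algorithm}
The textbook Newton method for the system $Ax=\lambda x$, $c^Tx=1$ treats $\lambda$ as an independent unknown \cite{PW}. From a pair $(x,\lambda)$ with $c^Tx=1$, it solves
$$
(A-\lambda)x_+=(\lambda_+-\lambda)x,\qquad c^Tx_+=1.
$$
This forces $\lambda_+=c^TAx_+$, so from the second step on it is Algorithm~\ref{al:newton} in setting (a). For $\lambda\notin\spec A$, the first step is a projective transformation of $x$. Under the hypotheses of Theorem~\ref{th:main}, this method therefore converges for every initial $\lambda\notin\spec A$ and almost every initial $x$ in the hyperplane.

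Rutishauser's LR algorithm \cite{Rut}, with the last diagonal entry as shift, is
$$
\sigma_k=(A_k)_{nn},\qquad A_k-\sigma_k=L_kU_k,\qquad A_{k+1}=U_kL_k+\sigma_kI.
$$
Here $L_k$ is unit lower triangular and $U_k$ is upper triangular. The step is defined when the first $n-1$ leading principal minors of $A_k-\sigma_k$ are nonzero.

\begin{corollary}\label{co:lr}
Let $A\in\C^{n\times n}$ have $n$ distinct eigenvalues. For almost every $V\in GL_n(\C)$, the LR algorithm started at $A_0=V^{-1}AV$ never breaks down, and $\{\sigma_k\}$ converges to an eigenvalue of $A$.
\end{corollary}
\begin{proof}
The LR step is rational. It is defined at a diagonal matrix with distinct entries, and it fixes that matrix. So the first $k$ steps are defined for all $V$ in a nonempty Zariski open set, and almost no $V$ leads to a breakdown.

Let $b=(0,\dots,0,1)^T$, $x_0=Vb$ and $c^T=b^TV^{-1}$. The map $V\mapsto(c,x_0)$ is a submersion onto $\{c^Tx_0=1\}$. By Fubini's theorem, for almost every $V$ the point $x_0$ lies in $\Omega_\infty$ and satisfies the conclusion of Theorem~\ref{th:main} in setting (a). It suffices to show that $\sigma_k=\rho_k$ for such $V$.

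Assume this for all indices less than $k$. With $L=L_0\cdots L_{k-1}$, the standard identities of the LR algorithm are
$$
A_k=L^{-1}A_0L,\qquad\prod_{j<k}(A_0-\sigma_j)=LU_{k-1}\cdots U_0.
$$
Hence $b^TL^{-1}$ is a multiple of $b^Th_k(A_0)$. Since $Lb=b$ and $b^TL^{-1}b=1$, we conclude that
$$
\sigma_k=b^TL^{-1}A_0b=\frac{b^Th_k(A_0)A_0b}{b^Th_k(A_0)b}=\frac{c^TAh_k(A)x_0}{c^Th_k(A)x_0}=\rho_k.\qedhere
$$
\end{proof}

\subsection{Sharpness}
Let $A=\mathrm{diag}(0,1)$, and let $u$ be the ratio of the second coordinate of $x$ to the first. In (a) with $c=(1,1)^T$, and in (c) and (d), the iteration is $u\mapsto-u^{s+1}$. Points with $|u|=1$ never approach an eigenvector, so the exceptional set in Theorem~\ref{th:main} cannot be removed. The event $|\log|u_0||\leq(s+1)^{-k}$ has probability at least a constant times $(s+1)^{-k}$. On this event, $e_1,\dots,e_k$ are bounded below by a positive constant. Hence the base $s+1$ in \eqref{eq:bound} is optimal in these settings.

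Complex initial points are needed in general. If $A$ and $c$ are real and $A$ has no real eigenvalue, then a real initial point has real iterates, and these cannot converge to an eigenvector.

%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%
For diagonalizable complex matrices, the undamped Newton method on a generic hyperplane, or on the manifold of rank-one projectors, converges to an eigenvector from almost every complex initial point. It keeps its full local order at multiple eigenvalues, and the number of iterations needed for a given residual has an exponential tail. No line search, angle test or safeguard direction is involved.

Several questions remain. For defective matrices, Theorem~\ref{th:all} gives only $\liminf_k\dist(\rho_k,\spec A)=0$ almost surely, and we have not proved convergence of the whole sequence. We do not claim that the dependence on $n$ in our bounds is optimal, and we have not analyzed rounding errors. The ordinary Rayleigh quotient $x^*Ax/x^*x$ of a nonnormal matrix is not covered, because \eqref{eq:cov} fails for it. Finally, the argument does not cover Stiefel manifolds with more than one column, such as those in the truncated singular value problem of \cite{BFF}.

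\begin{thebibliography}{99}
\bibitem{AMS} P.-A. Absil, R. Mahony and R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
\bibitem{AVD} P.-A. Absil and P. Van Dooren. Two-sided Grassmann--Rayleigh quotient iteration. \emph{Numer. Math.} 114, 2010.
\bibitem{ABBCS} D. Armentano, C. Beltr\'an, P. B\"urgisser, F. Cucker and M. Shub. A stable, polynomial-time algorithm for the eigenpair problem. \emph{J. Eur. Math. Soc.} 20, 2018.
\bibitem{BGS} J. Banks, J. Garza-Vargas and N. Srivastava. Global convergence of Hessenberg shifted QR I: exact arithmetic. arXiv:2111.07976.
\bibitem{BS1} S. Batterson and J. Smillie. The dynamics of Rayleigh quotient iteration. \emph{SIAM J. Numer. Anal.} 26, 1989.
\bibitem{BS2} S. Batterson and J. Smillie. Rayleigh quotient iteration for nonsymmetric matrices. \emph{Math. Comp.} 55, 1990.
\bibitem{BFF} M. A. A. Bortoloti, T. A. Fernandes and O. P. Ferreira. On the globalization of Riemannian Newton method. arXiv:2008.06557.
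\bibitem{BFFY} M. A. A. Bortoloti, T. A. Fernandes, O. P. Ferreira and J. Yuan. Damped Newton's method on Riemannian manifolds. \emph{J. Global Optim.} 77, 2020.
\bibitem{Calderon} A. P. Calder\'on. Ergodic theory and translation-invariant operators. \emph{Proc. Nat. Acad. Sci. USA} 59, 1968.
\bibitem{Crass} S. Crass. A family of critically finite maps with symmetry. \emph{Publ. Mat.} 49, 2005.
\bibitem{DL} J. Diller and J.-L. Lin. Rational surface maps with invariant meromorphic two-forms. \emph{Math. Ann.} 364, 2016.
\bibitem{HHT} U. Helmke, K. H\"uper and J. Trumpf. Newton's method on Gra{\ss}mann manifolds. arXiv:0709.2205.
\bibitem{HP} J. H. Hubbard and P. Papadopol. Newton's method applied to two quadratic equations in $\C^2$ viewed as a global dynamical system. \emph{Mem. Amer. Math. Soc.} 191, 2008.
\bibitem{JT} M. A. Jenkins and J. F. Traub. A three-stage variable-shift iteration for polynomial zeros and its relation to generalized Rayleigh iteration. \emph{Numer. Math.} 14, 1970.
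\bibitem{McMullen} C. McMullen. Families of rational maps and iterative root-finding algorithms. \emph{Ann. of Math.} 125, 1987.
\bibitem{Ostrowski} A. M. Ostrowski. On the convergence of the Rayleigh quotient iteration for the computation of the characteristic roots and vectors, III. \emph{Arch. Rational Mech. Anal.} 3, 1959.
\bibitem{Parlett} B. N. Parlett. The Rayleigh quotient iteration and some generalizations for nonnormal matrices. \emph{Math. Comp.} 28, 1974.
\bibitem{PK} B. N. Parlett and W. Kahan. On the convergence of a practical QR algorithm. In \emph{Information Processing 68}, North-Holland, 1969.
\bibitem{PW} G. Peters and J. H. Wilkinson. Inverse iteration, ill-conditioned equations and Newton's method. \emph{SIAM Rev.} 21, 1979.
\bibitem{Rantzer} A. Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems Control Lett.} 42, 2001.
\bibitem{RSS} B. Reinke, D. Schleicher and M. Stoll. The Weierstrass root finder is not generally convergent. arXiv:2004.04777.
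\bibitem{Rut} H. Rutishauser. Solution of eigenvalue problems with the LR-transformation. \emph{Nat. Bur. Standards Appl. Math. Ser.} 49, 1958.
\bibitem{SS} M. Shub and S. Smale. On the existence of generally convergent algorithms. \emph{J. Complexity} 2, 1986.
\bibitem{Smale} S. Smale. On the efficiency of algorithms of analysis. \emph{Bull. Amer. Math. Soc.} 13, 1985.
\bibitem{Smith} S. T. Smith. Optimization techniques on Riemannian manifolds. \emph{Fields Inst. Commun.} 3, 1994.
\bibitem{Ueno} K. Ueno. Dynamics of symmetric holomorphic maps on projective spaces. \emph{Publ. Mat.} 51, 2007.
\end{thebibliography}

\end{document}
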